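# Tensor PCA under Privacy, Communication, and Memory Constraints: Optimal Rates and a Jump at the Computational Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** In tensor PCA one estimates a unit vector $w\in\mathbb R^d$ from $N$ noisy copies of $\lambda w^{\otimes k}$. This is possible once $N\lambda^2$ is of order $d$, but known efficient algorithms need order $d^{k/2}$. Dudeja and Hsu gave unconditional evidence for this gap through a tradeoff between the sample size, the number of passes $T$, and the memory $s$. For odd $k$ their bound falls short of known algorithms by a factor $\sqrt d$. We close that gap, proving $N\lambda^2Ts\gtrsim d^{k/2+1}$ for all $k\ge3$ and $\lambda^2\le\sqrt d$. We also show that the cost jumps at the conjectured threshold: when $N\lambda^2$ is at most a small constant times $d^{k/2}$, every algorithm needs $Ts\gtrsim d^{3/2}$. Both results follow from a lower bound for fully interactive protocols in which each user is locally private or sends few bits. We match this bound for all per-user budgets up to $d^{3/2}$, within a constant for odd $k$ and a factor $\log d$ for even $k$. For budgets between $d$ and $d^{3/2}$, the conjectured computational threshold is therefore the statistical threshold.

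## 1 Introduction

Many learning problems have a range of sample sizes in which the data determine the answer but no fast algorithm is known to find it. Tensor principal component analysis [23] is a standard model of this phenomenon. We observe

$$X_i=\lambda w^{\otimes k}+Z_i,\qquad i=1,\dots,N,\tag{1}$$

where $w\in\mathbb S^{d-1}$ is unknown and the tensors $Z_i\in(\mathbb R^d)^{\otimes k}$ have independent $\mathsf N(0,1)$ entries. Maximum likelihood recovers $w$ when $N\lambda^2\gtrsim d$. The best polynomial-time methods need $N\lambda^2$ of order $d^{k/2}$ [3, 10, 17, 18], and the range in between is called the *hard phase*. Evidence for its hardness comes from sum-of-squares, low-degree, and statistical query lower bounds [13, 18, 20] and from average-case reductions [11].

Another approach allows arbitrary computation and restricts the flow of information. Such restrictions arise directly when samples belong to users who require privacy or have little bandwidth. They also cover iterative algorithms, since an algorithm that makes $T$ passes with $s$ bits of memory extracts at most $Ts$ bits from each sample [2]. General tools for estimation under these constraints are well developed [1, 7, 8, 12]. Building on this line of work, Dudeja and Hsu [14] prove that for $\lambda\asymp1$ an algorithm fails if

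$$N\lambda^2\,Ts\ll d^{\lceil (k+1)/2\rceil}.\tag{2}$$

This leaves two questions. The first concerns odd $k$. A partial trace followed by power iteration costs about $d^{k/2+1}$ [3, 10, 17]. This matches (2) for even $k$, but exceeds it by $\sqrt d$ for odd $k$, including the basic case $k=3$ (see [14, Appendix F]). Which exponent is correct?

The second concerns the threshold. With linear memory, (2) forces at most $d^{k/2}/(N\lambda^2)$ passes, which decreases smoothly to a constant at the edge of the hard phase. It is consistent with (2) that halving the sample size merely doubles the number of passes. Does anything abrupt happen at $d^{k/2}$?

We answer both questions. Throughout, $k\ge3$ is fixed, $0<\lambda^2\le\sqrt d$, and $d$ exceeds a constant depending on $k$. Constants $c,C>0$, and those hidden by $\lesssim$, depend only on $k$.

### 1.1 Our approach and results

We study protocols in which user $i$ holds $X_i$ and the users may speak repeatedly, in any order. The *budget* is $B=b$ if each user sends at most $b$ bits, and $B=\min\{\varepsilon,\varepsilon^2\}$ if the protocol is $\varepsilon$-locally private. Our main result, Theorem 1, is that recovery requires

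$$N\lambda^2\gtrsim\frac{d^{k/2+1}}{B_{\rm eff}},\qquad\text{where}\quad B_{\rm eff}:=\max_{0\le a\le k-1}d^{-a/2}\min\{B,d^{a+1}\}\tag{3}$$

and $a$ ranges over integers. We have $B_{\rm eff}=B$ for $B\le d$, while $B_{\rm eff}=d$ throughout $d\le B\le d^{3/2}$. Theorem 2 gives a protocol that attains (3) for all $B\le d^{3/2}$, up to a constant for odd $k$ and a logarithm for even $k$. For memory-bounded algorithms with $\lambda\asymp1$, the consequences are as follows.

| Lower bound on | Dudeja and Hsu [14] | This paper |
|---|---|---|
| $NTs$, for odd $k$ | $d^{(k+1)/2}$ | $d^{k/2+1}$ (optimal exponent) |
| $T$, for $s\asymp d$, $N=d^\eta$, $1\le\eta<k/2$ | $d^{\lfloor k/2\rfloor-\eta}$ | $d^{\,k/2-\eta+\lceil k-2\eta\rceil/2}$ |

In the second row the exponent at least doubles, and it stays above $1/2$ as $\eta\uparrow k/2$. For $\eta>k/2$, one pass with $O(d\log d)$ bits suffices.

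Section 2 stops the protocol when the posterior density at the true parameter reaches $e^{\sqrt d}$, and shows that reaching this level requires large Fisher information. Section 3 bounds the Fisher information that a user can supply before then. Section 4 gives the matching protocol.

Several ingredients have precedents. Barnes et al. [7, 8] bound Fisher information under communication and privacy constraints. Log-Sobolev inequalities convert Fisher information into entropy in Efroimovich's inequality and its extensions [4]. Raz [24] and Simchowitz et al. [25] truncate an adaptive process before it learns too much. Our main new steps are a stopped form of the log-Sobolev argument and a Fisher information bound that saturates as the budget grows.

### 1.2 Why odd orders and the hard phase are difficult

This subsection is heuristic. For odd $k$, contracting $k-1$ indices of $X_i$ in pairs and normalizing gives

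$$V_i=\lambda d^{-(k-1)/4}w+\mathsf N(0,I_d).$$

About $d^{(k+1)/2}/\lambda^2$ one-bit messages then reveal the sign of a typical coordinate of $w$. So no argument that shows the transcript to be nearly independent of $w$ can improve (2). We must let the protocol learn, and control how quickly it does so.

A protocol that has learned $p$ nats may know a unit vector $u$ with $\langle u,w\rangle^2\approx p/d$. Contracting $X_i$ with $u^{\otimes(k-1)}$ gives squared signal $\lambda^2(p/d)^{k-1}$. This improves on the partial trace only when $p>\sqrt d$, which explains our stopping level.

Both contractions produce only $d$ numbers. To use more than $d$ bits, a user must report other parts of the tensor, where the squared signal is smaller by a factor $\sqrt d$. This suggests that the budget should be of no further help until it reaches $d^{3/2}$.

## 2 Protocols and diffuse posteriors

### 2.1 Privacy, communication, and memory

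**Definition 1 (Protocol).** A protocol is a finite binary tree, possibly drawn using public randomness. Each internal node is owned by a user, who chooses an outgoing edge with probabilities depending on the node and on that user's tensor. Each leaf carries a unit vector $\hat w$.

The protocol *uses $b$ bits* if each user owns at most $b\ge1$ nodes on every path. It is *$\varepsilon$-locally private* if, for every value of the public randomness, changing one user's tensor changes the probability of each leaf by a factor of at most $e^\varepsilon$.

The depth of a private protocol is unrestricted.

**Definition 2 (Memory-bounded algorithm [14]).** An $(N,T,s)$ algorithm makes $T$ passes over $X_1,\dots,X_N$ and keeps an $s$-bit state. Each update is an arbitrary function of the time, the state, and the current sample. The output is a function of the final state. We also allow randomization.

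If user $i$ announces the state each time it processes $X_i$, such an algorithm becomes a protocol that uses $Ts$ bits.

### 2.2 Diffuse posteriors prevent recovery

For the lower bound we fix the public randomness and draw $W$ from the uniform measure $\mu$ on $\mathbb S^{d-1}$. We write $\mathbb P$ for the joint law, $P_w$ for the law given $W=w$, and $\bar P=\int P_w\,d\mu$. Given the data, a node $v$ is reached with probability $\prod_iq_{i,v}(X_i)$, where $q_{i,v}$ is the product of user $i$'s edge probabilities on the path to $v$. Hence

$$P_w(v)=\prod_iL_{i,v}(w),\qquad L_{i,v}(w)=\mathbb E\,q_{i,v}(\lambda w^{\otimes k}+Z_i).$$

We delete nodes with $\bar P(v)=0$. The remaining functions $L_{i,v}$ are smooth and positive. For an edge $e$, we write $P_w(e)$ and $\bar P(e)$ for its probability conditional on reaching its parent.

We may assume that

$$\bar P(e)\ge1/3\quad\text{for every edge }e.\tag{4}$$

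Indeed, suppose that a bit takes its rarer value, say $1$, with $\bar P$-probability $\pi\in(0,1/3)$. Let the user draw this bit privately. If it is $0$, the user announces it with probability $1/(2(1-\pi))$. In all other cases the user says "wait." Each message has $\bar P$-probability $1/2$, and "wait" doubles $\pi$. Repeat until $\pi\in[1/3,2/3)$, and then announce the bit.

The new tree is finite, and its transcript is a randomized function of the old one. Privacy and the law of $\hat w$ are unchanged. In a $b$-bit protocol, each tensor still affects the transcript only through at most $b$ *original* bits.

Let $v_t$ be the node at time $t$. The path remains at its leaf, which we denote by $v_\infty$. Define

$$g_t(w)=\frac{P_w(v_t)}{\bar P(v_t)},\qquad K=e^{\sqrt d},\qquad\tau(w)=\inf\{t:g_t(w)\ge K\}.$$

Here $g_t$ is the posterior density of $W$. We write $\tau=\tau(W)$. The first lemma is the reconstruction bound of Bhowmick et al. [9, Sec. 2.3], applied to the parameter in place of a user's datum.

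**Lemma 1.** $\mathbb P\big(\langle\hat w,W\rangle^2\ge4/\sqrt d,\ \tau=\infty\big)\le2/K$.

*Proof.* Given the leaf, the set $\{w:\langle\hat w,w\rangle^2\ge4/\sqrt d\}$ has $\mu$-measure at most $2K^{-2}$ by (F1) in Appendix B. On $\{w:\tau(w)=\infty\}$ the posterior density is less than $K$. ∎

It remains to bound $\mathbb P(\tau<\infty)$. With $\nabla$ denoting the spherical gradient, define the scores

$$S_{i,t}(w)=\nabla\log L_{i,v_t}(w),\qquad S_t(w)=\sum_iS_{i,t}(w)=\nabla\log g_t(w).$$

Along an edge $e$, only the owner's score changes. Its increment is $\nabla\log P_w(e)$, which has mean zero under $P_w$. The scores are therefore orthogonal martingales starting at zero, and

$$\mathbb E\|S_\tau(W)\|^2=\sum_i\mathbb E\|S_{i,\tau}(W)\|^2.\tag{5}$$

**Lemma 2.** Under (4),

$$\mathbb P(\tau<\infty)\le\frac{384\,\mathbb E\|S_\tau(W)\|^2}{(d-1)\log K}+\frac{24}{\sqrt K}.$$

We prove Lemma 2 in Appendix A.1. It involves only the score accumulated up to $\tau$. This matters because power iteration can accelerate learning once the posterior is more concentrated.

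## 3 Lower bounds for tensor PCA

### 3.1 Contracting a tensor with a diffuse direction

Put $m=k-1$. For a symmetric tensor $F$ of order $k$, let $F[A]$ be its contraction with a tensor $A$ of lower order. We write $\|\cdot\|$ for the Euclidean norm of any tensor, and define

$$\|F\|_\star=\max_{0\le2t\le m}\ \sup_{u_1,\dots,u_{k-2t}\in\mathbb S^{d-1}}d^{-t/2}\big\langle F,\ I_d^{\otimes t}\otimes u_1\otimes\cdots\otimes u_{k-2t}\big\rangle .$$

This is the largest injective norm of a normalized partial trace of $F$. For the symmetrization of a standard Gaussian tensor $Z$,

$$\mathbb E\|\mathrm{Sym}\,Z\|_\star^2\le Cd.\tag{6}$$

To see this, note that each quantity in the supremum is a centered Gaussian with variance at most one. By multilinearity, restricting each $u_j$ to a $1/(2k)$-net loses at most a factor two. This leaves a maximum of $e^{Cd}$ such variables.

**Lemma 3.** Let $\nu$ be a probability measure on $\mathbb S^{d-1}$ with $d\nu/d\mu\le K^6$. Every symmetric $F$ satisfies

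$$\int\|F[w^{\otimes m}]\|^2\,d\nu(w)\le\Gamma(F):=C\,d^{-m/2}\sum_{a=0}^{m}d^{-a/2}\min\big\{\|F\|^2,\ d^a\|F\|_\star^2\big\}.$$

The proof is in Appendix A.2. Estimates of this kind are related to Latała's moment bounds for Gaussian chaos [21], but a direct coupling suffices here.

We apply the lemma with $F$ a conditional mean of the noise. The budget controls $\|F\|$, while (6) controls $\|F\|_\star$ regardless of the budget. The second bound causes the saturation in (3).

### 3.2 The information supplied by one user

**Proposition 1.** In a protocol with budget $B$, every user $i$ satisfies

$$\mathbb E\|S_{i,\tau}(W)\|^2\le C\lambda^2d^{-m/2}B_{\rm eff}.$$

*Proof.* **Step 1: splitting the noise.** Differentiating the Gaussian density shows that, at a node $v$, the score of user $i$ is the tangential part of

$$\lambda k\,\big(\mathrm{Sym}\,\mathbb E_w[Z_i\mid v]\big)[w^{\otimes m}].$$

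The tensor here depends on $w$, so Lemma 3 does not yet apply. We remove this dependence by splitting the noise, as in Gaussian cloning [11]. Write $Z_i=(Z'+Z'')/\sqrt2$ with $Z',Z''$ independent standard Gaussian tensors, and set

$$\Xi=\lambda W^{\otimes k}+Z'/\sqrt2,\qquad\text{so that}\quad X_i=\Xi+Z''/\sqrt2.$$

Given $(W,\Xi)$ and that $v$ is reached, the density of $Z''$ relative to Gaussian measure is proportional to

$$z\mapsto q_{i,v}(\Xi+z/\sqrt2).\tag{7}$$

Let $F_t$ be the symmetrized mean of (7) at $v=v_t$. It is a function of $(\Xi,v_t)$ alone, and $F_0=0$.

Exchangeability gives $\mathbb E_w[Z_i\mid v]=\sqrt2\,\mathbb E_w[Z''\mid v]$. Whether the path stops at $v$ is determined by $(w,v)$. Jensen's inequality therefore gives

$$\mathbb E\|S_{i,\tau}(W)\|^2\le2\lambda^2k^2\,\mathbb E\|F_\tau[W^{\otimes m}]\|^2.\tag{8}$$

**Step 2: bounds that hold whatever the other users do.** Call an experiment on the tree *admissible* if:

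- $Z''$ is standard Gaussian and independent of $(W,\Xi)$;
- user $i$ follows the protocol on input $\Xi+Z''/\sqrt2$;
- all other moves have probabilities depending only on $(W,\Xi)$ and the current node.

The true experiment is admissible after we integrate out the other users' data. In any admissible experiment, the conditional law of $Z''$ is still (7). Thus $F_t=\mathbb E[\mathrm{Sym}\,Z''\mid W,\Xi,v_t]$ is a martingale. We claim that

$$\mathbb E\|F_\infty\|_\star^2\le Cd,\qquad\mathbb E\|F_\infty\|^2\le4B.\tag{9}$$

The first bound follows from (6) and Jensen's inequality. For the second, (F5) bounds $\|F_t\|^2$ by twice the relative entropy of (7) with respect to Gaussian measure.

Under privacy, $q_{i,v}(x)\le e^\varepsilon q_{i,v}(x')$ for all $x,x'$, so the normalized density lies in $[e^{-\varepsilon},e^\varepsilon]$. Its relative entropy is at most $\min\{\varepsilon,\varepsilon(e^\varepsilon-1)\}\le2B$. In this case $\|F_t\|^2\le4B$ at every node.

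Under a bit constraint, the expected relative entropy at the leaf is $I(Z'';v_\infty\mid W,\Xi)$. Condition also on the coins used for the other users' moves and for the construction (4). These coins are independent of $(Z'',W,\Xi)$, so the information cannot decrease. The leaf is then determined by user $i$'s original bits and takes at most $2^b$ values. This proves (9).

It follows that every admissible experiment satisfies

$$\mathbb E\,\Gamma(F_\infty)\le Cd^{-m/2}B_{\rm eff}.\tag{10}$$

**Step 3: a change of measure.** Let $Q$ be the admissible experiment in which $W\sim\mu$, the tensor $\Xi\sim\mathsf N(0,I/2)$ is independent of $W$, and the other users take each edge $e$ with probability $\bar P(e)$. Under $Q$, the pair $(\Xi,v_\infty)$ is independent of $W$. The likelihood ratio of $\mathbb P$ to $Q$ on $(W,\Xi,v_t)$ is $R_t(W)$, where

$$R_t(w)=\ell(w)\prod_{e\text{ not owned by }i}\frac{P_w(e)}{\bar P(e)}=\ell(w)\,g_t(w)\,\Lambda_t(w),$$

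$$\ell(w)=e^{2\lambda\langle w^{\otimes k},\Xi\rangle-\lambda^2},\qquad\Lambda_t(w)=\prod_{e\text{ owned by }i}\frac{\bar P(e)}{P_w(e)}.$$

Both products run along the path to $v_t$.

Under $\mathbb P$, the process $\Lambda_t(W)$ is a nonnegative mean-one martingale in the filtration of $(W,v_t)$. Also $\mathbb E\,\ell(W)=e^{2\lambda^2}\le K^2$. Define $\sigma(w)=\inf\{t:R_t(w)>K^5\}$ and $\sigma=\sigma(W)$. If $\sigma<\tau$, then $\ell(W)>K^3$ or $\max_t\Lambda_t(W)>K$. The Markov and maximal inequalities give $\mathbb P(\sigma<\tau)\le2/K$.

The event $\{\sigma<\tau\}$ contributes at most $Cd^{-m/2}B_{\rm eff}$ to the expectation on the right of (8). If $B\ge1$, Cauchy–Schwarz and Jensen bound its contribution by

$$\big(\mathbb E\|(\mathrm{Sym}\,Z'')[W^{\otimes m}]\|^4\big)^{1/2}(2/K)^{1/2}\le CdK^{-1/2}.$$

If $B<1$, the protocol is private, and the pointwise bound in Step 2 gives $8B/K$. Both bounds suffice because $K=e^{\sqrt d}$.

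**Step 4: applying Lemma 3.** Put $\kappa(w)=\min\{\sigma(w),\tau(w)\}$. It remains to bound $\mathbb E\|F_{\kappa(W)}[W^{\otimes m}]\|^2$. Define

$$h(w)=R_{\kappa(w)}(w)\,\mathbf 1\{\kappa(w)>0\},\qquad\bar h=\int h\,d\mu.$$

By (4), one step multiplies $R_t$ by at most $3$, so $h\le3K^5$. For each fixed $w$, the time $\kappa(w)$ is a stopping time and $h(w)$ is known at that time. Changing measure and using the $Q$-martingale property of $F_t$, we obtain

$$\mathbb E\|F_{\kappa(W)}[W^{\otimes m}]\|^2=\mathbb E_Q\!\int h(w)\|F_{\kappa(w)}[w^{\otimes m}]\|^2d\mu\le\mathbb E_Q\!\int h(w)\|F_\infty[w^{\otimes m}]\|^2d\mu.$$

For each value of $(\Xi,v_\infty)$, the function $(h+1)/(\bar h+1)$ is a probability density bounded by $K^6$. By Lemma 3, the last expression is at most $\mathbb E_Q[(\bar h+1)\Gamma(F_\infty)]$.

Finally, let $Q'$ be the following admissible experiment. The pair $(W,\Xi)$ has its true law, and the other users move with probabilities $P_W(e)$ until $\kappa(W)$ and with probabilities $\bar P(e)$ afterward. Its density relative to $Q$ is $R_{\kappa(W)}(W)\ge h(W)$. Hence

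$$\mathbb E_Q[(\bar h+1)\Gamma(F_\infty)]\le\mathbb E_{Q'}\Gamma(F_\infty)+\mathbb E_Q\Gamma(F_\infty).$$

Applying (10) to both terms completes the proof. ∎

### 3.3 The main bound and its consequences for memory

**Theorem 1.** Let $k\ge3$ and $\lambda^2\le\sqrt d$, and let $W$ be uniform on $\mathbb S^{d-1}$. Every protocol with $N$ users and budget $B$ satisfies

$$\mathbb P\Big(\langle\hat w,W\rangle^2\ge\frac4{\sqrt d}\Big)\le C\,\frac{N\lambda^2B_{\rm eff}}{d^{k/2+1}}+26\,e^{-\sqrt d/2}.$$

*Proof.* By (5) and Proposition 1, $\mathbb E\|S_\tau(W)\|^2\le CN\lambda^2d^{-(k-1)/2}B_{\rm eff}$. Substitute this into Lemma 2, with $\log K=\sqrt d$, and add the bound of Lemma 1. Then average over the public randomness. ∎

The theorem excludes even weak recovery. Taking $B=Ts$ answers both questions from the introduction.

**Corollary 1.** Suppose that an $(N,T,s)$ algorithm achieves $\langle\hat w,w\rangle^2\ge4/\sqrt d$ with probability at least $1/2$ for every $w$. Then

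$$N\lambda^2Ts\ge c\,d^{k/2+1}.$$

Moreover, for each integer $1\le j\le k-1$,

$$N\lambda^2\le c\,d^{(k+1-j)/2}\quad\Longrightarrow\quad N\lambda^2Ts\ge c\,d^{k/2+1+j/2}.$$

In particular, $N\lambda^2\le c\,d^{k/2}$ implies $Ts\ge d^{3/2}$.

*Proof.* For a sufficiently small $c$, Theorem 1 gives an index $a$ such that

$$N\lambda^2d^{-a/2}\min\{Ts,d^{a+1}\}\ge2c\,d^{k/2+1}.$$

The first claim follows. Under the hypothesis of the second, the left side is at most $c\,d^{k/2+1}$ for every $a<j$. Thus $a\ge j$, which proves the implication. The last claim is the case $j=1$. ∎

The second row of the table in Section 1.1 is the case $j=\lceil k-2\eta\rceil$.

## 4 A matching protocol

Our protocol uses the partial traces and power iterations of [3, 10, 17], with each user reporting one randomized direction.

### 4.1 Releasing a direction

We use a finite-codebook form of the spherical cap mechanism of Bhowmick et al. [9]. Related constructions appear in [15, 19].

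> **Algorithm 1.** Input: $V\in\mathbb R^d$. Parameters: $M\ge2$ and $\alpha\in(0,1]$.
>
> 1. Draw public independent vectors $U_1,\dots,U_M\sim\mu$.
> 2. With probability $\alpha$, send $J=\arg\max_j\langle U_j,V\rangle$. Otherwise send a uniform index $J$.
> 3. The receiver decodes $Y=U_J$.

For $b$ bits, take $M=2^{\min\{b,d\}}$ and $\alpha=1$. For privacy, put $\varepsilon'=\min\{\varepsilon,d\}$ and take

$$M=\lceil e^{\varepsilon'}\rceil,\qquad\alpha=\frac{e^{\varepsilon'}-1}{e^{\varepsilon'}+M-1}.$$

The largest ratio of message probabilities is then $1+\alpha M/(1-\alpha)=e^{\varepsilon'}$, so the mechanism is $\varepsilon$-private. By symmetry, $\mathbb E[Y\mid V]=\gamma V/\|V\|$, where $\gamma=\alpha\,\mathbb E\max_j\langle U_j,e_1\rangle$.

**Lemma 4.** We have $\gamma^2\ge c\min\{B,d\}/d$. Suppose that $n$ users independently apply Algorithm 1 to independent vectors $V_i\sim\mathsf N(tw,I_d)$, where $0<|t|\le\sqrt d$. Let $u=\sum_iY_i/\|\sum_iY_i\|$. If $0<\rho\le3/4$ and $n\gamma^2t^2\ge C\rho d$, then

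$$\Pr\big(\langle u,w\rangle^2<\rho\big)\le C\Big(\frac1{n\gamma^2t^2}+\frac1{n\gamma^2}+\frac1d\Big).$$

We prove the lemma in Appendix A.3.

### 4.2 Accuracy and optimality

**Theorem 2.** Under either constraint, there is a protocol with budget $B$ that achieves $\langle\hat w,w\rangle^2\ge3/4$ with probability at least $0.9$ for every $w$. It has $O(\log d)$ rounds, each user speaks once, and

$$N\le C\,\frac{d^{k/2}}{\lambda^2}\max\Big\{1,\frac dB\Big\}\cdot\begin{cases}1,&k\text{ odd},\\ \log d,&k\text{ even}.\end{cases}$$

*Proof.* In round $j$, a new batch of users contracts the first $k-1$ indices of their tensors with a public unit tensor $A_j$. Each obtains a vector with law $\mathsf N(tw,I_d)$, where $t=\lambda\langle A_j,w^{\otimes(k-1)}\rangle$. They apply Algorithm 1, and $u_j$ is the normalized sum of the decoded vectors.

The target for round $j$ is $\langle u_j,w\rangle^2\ge\rho_j:=\min\{4^j\rho_0,3/4\}$. We stop after the first round with $\rho_j=3/4$. The following choices ensure $t^2\ge t_j^2$ whenever the previous target was met.

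*Odd $k$.* Take $\rho_0=d^{-1/2}$ and

$$A_0=(I_d/\sqrt d)^{\otimes(k-1)/2},\qquad t_0^2=\lambda^2d^{-(k-1)/2}.$$

For $j\ge1$, take $A_j=u_{j-1}^{\otimes(k-1)}$ and $t_j^2=\lambda^2\rho_{j-1}^{k-1}$.

*Even $k$.* Draw $u_0\sim\mu$ and take $\rho_0=10^{-3}/d$. By (F1), this target fails with probability less than $1/20$. For $j\ge1$, take

$$A_j=(I_d/\sqrt d)^{\otimes(k-2)/2}\otimes u_{j-1},\qquad t_j^2=\lambda^2d^{-(k-2)/2}\rho_{j-1}.$$

In both cases, use $n_j=\lceil C_1\rho_jd/(\gamma^2t_j^2)\rceil$ users, with $C_1$ a large constant. Since $t_j^2\le\lambda^2\rho_j$, we have $n_j\gamma^2\ge\sqrt d$. By Lemma 4, conditional on earlier successes, round $j$ fails with probability at most

$$\frac{C}{C_1\rho_jd}+\frac C{\sqrt d}.$$

These bounds sum to less than $1/20$ when $C_1$ and $d$ are large.

Put $n_*=d^{k/2}/(\gamma^2\lambda^2)$. For odd $k$ we have $n_j\le C4^{-j(k-2)}n_*$, and the sum is $O(n_*)$. For even $k$, each of the $O(\log d)$ rounds uses $O(n_*)$ users. The bound on $\gamma$ in Lemma 4 finishes the proof. ∎

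Let $N^*(B)$ be the least number of users for which the accuracy guarantee of Theorem 2 is achievable. For $B\le d^{3/2}$ we have $B_{\rm eff}=\min\{B,d\}$, so the two theorems give the following.

**Corollary 2.** Let $0<B\le d^{3/2}$. Under either constraint, for odd $k$,

$$N^*(B)\asymp\frac{d^{k/2}}{\lambda^2}\max\Big\{1,\frac dB\Big\}.$$

For even $k$, the same lower bound holds and is attained within a factor $O(\log d)$.

When $\lambda\asymp1$, one machine can run the protocol with $b=d$ in a single pass, storing only the current direction and a running sum. With $O(\log d)$ bits per coordinate, rounding changes each average by at most $d^{-10k}$. This affects only the constants in the proof of Lemma 4.

Thus $Ts=O(d\log d)$ suffices with $N=O(d^{k/2})$ for odd $k$, and with an extra factor $\log d$ in $N$ for even $k$. The exponent $k/2+1$ in Corollary 1 is therefore optimal. For odd $k$, reducing the sample size by a constant factor raises the required $Ts$ from $O(d\log d)$ to at least $d^{3/2}$.

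## 5 Discussion and conclusion

We have determined the exponent of the product of samples, passes, and memory needed for tensor PCA at every order $k\ge3$. We have also shown that $d^{k/2}$, so far only a conjectured threshold for efficient algorithms, is the true threshold for computationally unbounded protocols over a polynomial range of budgets.

Three questions remain. We do not claim that (3) is tight for $B>d^{3/2}$, so the jump may be larger than we prove. For even $k$, a factor $\log d$ separates our bounds. Finally, the change of measure in Proposition 1 uses $\lambda^2\le\sqrt d$, and we do not know the optimal rates for stronger individual samples.

## References

1. J. Acharya, C. Canonne, Z. Sun, and H. Tyagi. Unified lower bounds for interactive high-dimensional estimation under information constraints. *NeurIPS*, 2023.
2. N. Alon, Y. Matias, and M. Szegedy. The space complexity of approximating the frequency moments. *J. Comput. Syst. Sci.*, 1999.
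3. A. Anandkumar, Y. Deng, R. Ge, and H. Mobahi. Homotopy analysis for tensor PCA. *COLT*, 2017.
4. E. Aras, K.-Y. Lee, A. Pananjady, and T. Courtade. A family of Bayesian Cramér–Rao bounds, and inequalities for log-concave priors. *ISIT*, 2019.
5. D. Bakry, I. Gentil, and M. Ledoux. *Analysis and Geometry of Markov Diffusion Operators*. Springer, 2014.
6. K. Ball. An elementary introduction to modern convex geometry. In *Flavors of Geometry*, 1997.
7. L. Barnes, W.-N. Chen, and A. Özgür. Fisher information under local differential privacy. *IEEE J. Sel. Areas Inf. Theory*, 2020.
8. L. Barnes, Y. Han, and A. Özgür. Lower bounds for learning distributions under communication constraints via Fisher information. *JMLR*, 2020.
9. A. Bhowmick, J. Duchi, J. Freudiger, G. Kapoor, and R. Rogers. Protection against reconstruction and its applications in private federated learning. arXiv:1812.00984, 2018.
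10. G. Biroli, C. Cammarota, and F. Ricci-Tersenghi. How to iron out rough landscapes and get optimal performances: averaged gradient descent and its application to tensor PCA. *J. Phys. A*, 2020.
11. M. Brennan and G. Bresler. Reducibility and statistical-computational gaps from secret leakage. *COLT*, 2020.
12. J. Duchi and R. Rogers. Lower bounds for locally private estimation via communication complexity. *COLT*, 2019.
13. R. Dudeja and D. Hsu. Statistical query lower bounds for tensor PCA. *JMLR*, 2021.
14. R. Dudeja and D. Hsu. Statistical-computational trade-offs in tensor PCA and related problems via communication complexity. *Ann. Statist.*, 2024. arXiv:2204.07526.
15. V. Feldman and K. Talwar. Lossless compression of efficient private local randomizers. *ICML*, 2021.
16. A. Garsia. *Martingale Inequalities*. Benjamin, 1973.
17. S. Hopkins, T. Schramm, J. Shi, and D. Steurer. Fast spectral algorithms from sum-of-squares proofs: tensor decomposition and planted sparse vectors. *STOC*, 2016.
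18. S. Hopkins, J. Shi, and D. Steurer. Tensor principal component analysis via sum-of-squares proofs. *COLT*, 2015.
19. B. Isik, W.-N. Chen, A. Özgür, T. Weissman, and A. No. Exact optimality of communication-privacy-utility tradeoffs in distributed mean estimation. *NeurIPS*, 2023.
20. D. Kunisky, A. Wein, and A. Bandeira. Notes on computational hardness of hypothesis testing: predictions using the low-degree likelihood ratio. arXiv:1907.11636, 2019.
21. R. Latała. Estimates of moments and tails of Gaussian chaoses. *Ann. Probab.*, 2006.
22. B. Maurey. Some deviation inequalities. *Geom. Funct. Anal.*, 1991.
23. A. Montanari and E. Richard. A statistical model for tensor PCA. *NeurIPS*, 2014.
24. R. Raz. A time-space lower bound for a large class of learning problems. *FOCS*, 2017.
25. M. Simchowitz, A. El Alaoui, and B. Recht. Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. *STOC*, 2018.
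26. V. Strassen. The existence of probability measures with given marginals. *Ann. Math. Statist.*, 1965.

## Appendix A. Technical proofs

### A.1 Proof of Lemma 2

Draw the path from $\bar P$, with expectation $\bar{\mathbb E}$. For fixed $w$, the process $g_t(w)$ is a $\bar P$-martingale. For a stopping time $\theta$ and an event $E$ determined by that time,

$$P_w(E)=\bar{\mathbb E}[g_\theta(w)\mathbf 1_E].\tag{11}$$

Put $g^*=\max_tg_t$, and define the random sets $A=\{g^*\ge K\}$ and $A'=\{g^*\ge K/2\}$. By (4), $g_{\tau(w)}(w)\le3K$. Thus (11) gives

$$\mathbb P(\tau<\infty)\le3K\,\bar{\mathbb E}\mu(A).\tag{12}$$

We first show that $A'$ is rarely large, using the Garsia–Neveu argument [16]. Let $a_t$ be the measure of the set of $w$ for which $g_t(w)$ first reaches $K/2$ at time $t$. The conditional maximal inequality gives

$$\bar{\mathbb E}\Big[\sum_{r\ge t}a_r\,\Big|\,v_t\Big]\le\frac2K\int g_t\,d\mu=\frac2K.$$

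Since $\mu(A')=\sum_ta_t$,

$$\bar{\mathbb E}\mu(A')^2\le2\,\bar{\mathbb E}\sum_ta_t\sum_{r\ge t}a_r\le\frac8{K^2}.$$

As $A\subseteq A'$, it follows that

$$\bar{\mathbb E}\big[\mu(A)\mathbf 1\{\mu(A')>K^{-1/2}\}\big]\le8K^{-3/2}.\tag{13}$$

Now let $\psi=\min\{1,(2g^*/K-1)_+\}$. This Lipschitz function equals one on $A$ and vanishes outside $A'$. Jensen's inequality gives $\mathrm{Ent}_\mu(\psi^2)\ge\mu(A)\log(1/\mu(A'))$. Whenever $\mu(A')\le K^{-1/2}$, the log-Sobolev inequality (F2) therefore yields

$$\mu(A)\le\frac4{(d-1)\log K}\int\|\nabla\psi\|^2d\mu.\tag{14}$$

For almost every $w$, the gradient of $\psi$ vanishes unless $K/2<g^*(w)<K$. In that case $\tau(w)=\infty$, and the gradient equals $(2/K)g_t(w)S_t(w)$ for a maximizing $t$. Hence $\|\nabla\psi(w)\|\le2S^*(w)$, where

$$S^*(w)=\max\{\|S_t(w)\|:\ t\le\tau(w),\ g_t(w)\ge K/2\}$$

and an empty maximum is zero.

For $y>0$, apply (11) at the first $t\le\tau(w)$ with $g_t(w)\ge K/2$ and $\|S_t(w)\|>y$. This gives

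$$\bar P(S^*(w)>y)\le\frac2K\,P_w\Big(\max_{t\le\tau(w)}\|S_t(w)\|>y\Big).$$

Integrating against $2y\,dy$ and using Doob's $L^2$ inequality, we get $\bar{\mathbb E}S^*(w)^2\le(8/K)\,\mathbb E_w\|S_{\tau(w)}(w)\|^2$. Consequently,

$$\bar{\mathbb E}\int\|\nabla\psi\|^2d\mu\le\frac{32}K\,\mathbb E\|S_\tau(W)\|^2.$$

Combining this with (12), (13), and (14) proves the lemma. ∎

### A.2 Proof of Lemma 3

Let $G$ have direction drawn from $\nu$ and an independent $\chi_d$-distributed length. Its density relative to standard Gaussian measure $\mathcal N$ is at most $K^6$. Since $\mathbb E\|G\|^{2m}\ge d^m$,

$$\int\|F[w^{\otimes m}]\|^2d\nu\le d^{-m}\,\mathbb E\|F[G^{\otimes m}]\|^2.\tag{15}$$

**Coupling with a Gaussian.** Put $r^2=72\sqrt d$, and let $A$ be closed. If $\mathcal N(A)\le K^{-12}$, then $\Pr(G\in A)\le K^{-6}$. Otherwise, (F3) gives $\mathcal N(A^r)\ge1-K^{-6}$. In both cases,

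$$\Pr(G\in A)\le\mathcal N(A^r)+K^{-6}.$$

By (F4), we can write $G=\xi+D$, where $\xi\sim\mathcal N$ and the event $E=\{\|D\|\le9d^{1/4}\}$ has probability at least $1-K^{-6}$. The vectors $\xi$ and $D$ need not be independent.

We always have $\|F[G^{\otimes m}]\|\le\min\{\|F\|,\|F\|_\star\}\|G\|^m$. By Cauchy–Schwarz, the contribution of $E^c$ to the right side of (15) is at most $CK^{-3}\min\{\|F\|,\|F\|_\star\}^2$. The term $a=0$ of $\Gamma(F)$ absorbs it.

**Hermite expansion.** Let $\zeta,\zeta'$ be further independent standard Gaussian vectors, and define

$$H_a(x)=\mathbb E(x+\mathrm i\zeta)^{\otimes a},\qquad\widetilde H_a(x)=\mathbb E(x+\zeta')^{\otimes a}.$$

The first is the Hermite tensor. Both are linear combinations of the tensors $\mathrm{Sym}(I_d^{\otimes t}\otimes x^{\otimes(a-2t)})$, with coefficients depending only on $a$ and $t$.

The law of $\zeta'+\mathrm i\zeta$ is invariant under multiplication by complex phases, so all its positive tensor powers have mean zero. Expanding the $m$th tensor power of $(\xi+\mathrm i\zeta)+(D+\zeta')$ and averaging over $\zeta,\zeta'$ therefore gives

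$$F[G^{\otimes m}]=\sum_{a=0}^m\binom maf_a,\qquad f_a=F\big[H_a(\xi)\otimes\widetilde H_{m-a}(D)\big].$$

We bound each term in two ways.

First, since $\|I_d\|=\sqrt d$, on $E$ we have $\|\widetilde H_{m-a}(D)\|\le Cd^{(m-a)/4}$. Hermite orthogonality gives $\mathbb E\|F[H_a(\xi)]\|^2=a!\,\|F\|^2$. The pointwise bound $\|f_a\|\le\|F[H_a(\xi)]\|\,\|\widetilde H_{m-a}(D)\|$ then yields

$$\mathbb E\big[\|f_a\|^2\mathbf 1_E\big]\le Cd^{(m-a)/2}\|F\|^2.$$

Second, $f_a$ is a linear combination, with coefficients bounded in terms of $k$, of vectors

$$F\big[I_d^{\otimes(t+t')}\otimes\xi^{\otimes(a-2t)}\otimes D^{\otimes(m-a-2t')}\big].$$

Each has norm at most $\|F\|_\star\,d^{(t+t')/2}\|\xi\|^{a-2t}\|D\|^{m-a-2t'}$. On $E$, this gives

$$\|f_a\|\le C\|F\|_\star\,(\|\xi\|+d^{1/4})^a\,d^{(m-a)/4},$$

and hence

$$\mathbb E\big[\|f_a\|^2\mathbf 1_E\big]\le Cd^{(m-a)/2}d^a\|F\|_\star^2.$$

Take the smaller bound for each $a$, sum, and divide by $d^m$ as in (15). ∎

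### A.3 Proof of Lemma 4

**The size of $\gamma$.** Let $\beta=\max_j\langle U_j,e_1\rangle$. Multiply the $U_j$ by independent $\chi_d$ lengths $r_j$ to obtain standard Gaussian vectors. The expected maximum of $M\ge2$ independent standard normals is at least $c\sqrt{\log M}$, so

$$c\sqrt{\log M}\le\mathbb E[\max_jr_j]\;\mathbb E\beta_+\le\big(\sqrt d+\sqrt{2\log M}\big)\,\mathbb E\beta_+\le3\sqrt d\;\mathbb E\beta_+.$$

For $y>0$, put $x=\Pr(\langle U_1,e_1\rangle>y)\le1/2$. Then $\Pr(\beta<-y)\le x^2$, while $\Pr(\beta>y)\ge2x-x^2\ge3x^2$. Thus

$$\mathbb E\beta\ge\tfrac23\mathbb E\beta_+\ge c\sqrt{(\log M)/d}.$$

This proves the claim for bits. For privacy, use also $\alpha\ge c\min\{1,\varepsilon\}$ and $\log M\ge\max\{\log2,\varepsilon'\}$.

**The component along $w$.** Let $V\sim\mathsf N(tw,I_d)$ and $\widehat V=V/\|V\|$. A subscript $\perp$ denotes projection onto $w^\perp$. The function $\varphi(t)=\mathbb E\langle\widehat V,w\rangle$ is odd, and

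$$\varphi'(t)=\mathbb E\big[\|V_\perp\|^2/\|V\|^3\big]\ge c/\sqrt d\qquad\text{for }|t|\le\sqrt d.$$

So $\theta:=\mathbb E\langle Y,w\rangle=\gamma\varphi(t)$ satisfies $\theta^2\ge c\gamma^2t^2/d$.

Given $V$, the law of the unit vector $Y$ is invariant under orthogonal maps fixing $V$. Hence $\mathbb E[YY^\top\mid V]\preceq\widehat V\widehat V^\top+I_d/(d-1)$. Moreover,

$$\mathbb E\langle\widehat V,w\rangle^2\le\mathbb E\langle V,w\rangle^2\;\mathbb E\|V_\perp\|^{-2}=\frac{1+t^2}{d-3}.$$

Let $\bar Y$ be the average of the $Y_i$. Chebyshev's inequality now gives $|\langle\bar Y,w\rangle|\ge|\theta|/2$, except with probability at most $C(1+t^2)/(n\gamma^2t^2)$.

**The orthogonal component.** The vectors $Y_{i,\perp}$ are independent, rotation invariant in $w^\perp$, and of norm at most one. Therefore

$$\mathbb E\Big(\sum_{i\ne j}\langle Y_{i,\perp},Y_{j,\perp}\rangle\Big)^2\le\frac{2n^2}{d-1}.$$

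It follows that $\|\bar Y_\perp\|^2\le2/n$, except with probability at most $2/(d-1)$.

When both estimates hold and the constant in the hypothesis is large enough,

$$\frac{\langle\bar Y,w\rangle^2}{\|\bar Y_\perp\|^2}\ge\frac{n\theta^2}8\ge4\rho\ge\frac\rho{1-\rho}.$$

This gives $\langle u,w\rangle^2\ge\rho$. ∎

## Appendix B. Standard facts on concentration

Here $\mu$ is uniform on $\mathbb S^{d-1}$ with $d\ge3$, $\mathcal N$ is standard Gaussian measure in any dimension, and $A^r$ is the closed $r$-neighborhood of $A$.

**(F1) Caps and bands** [6]. For a unit vector $u$ and $t\ge0$,

$$\mu(|\langle u,w\rangle|\ge t)\le2e^{-dt^2/2},\qquad\mu(|\langle u,w\rangle|\le t)\le t\sqrt d.$$

The second bound holds because the density of $\langle u,w\rangle$ is at most $\sqrt{d/(2\pi)}$.

**(F2) Log-Sobolev inequality** [5, Sec. 5.7]. Every Lipschitz function $\psi$ on the sphere satisfies

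$$\mathrm{Ent}_\mu(\psi^2):=\int\psi^2\log\frac{\psi^2}{\int\psi^2d\mu}\,d\mu\le\frac2{d-1}\int\|\nabla\psi\|^2d\mu.$$

**(F3) Gaussian concentration** [22]. Every closed set $A$ satisfies $\mathcal N(A)\,(1-\mathcal N(A^r))\le e^{-r^2/4}$.

**(F4) Strassen's theorem** [26]. Suppose that probability measures $\nu_1,\nu_2$ on $\mathbb R^d$ satisfy $\nu_1(A)\le\nu_2(A^r)+\delta$ for every closed $A$. Then they have a coupling in which the two vectors are within distance $r$ with probability at least $1-\delta$.

**(F5) Mean and relative entropy.** A probability measure $\nu$ with mean $x$ satisfies $\|x\|^2\le2D_{\rm kl}(\nu\|\mathcal N)$. This follows by applying the variational formula for relative entropy to the function $z\mapsto\langle x,z\rangle$.
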